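# A Skip Connection Removes the Spurious Local Minima of Two-Layer ReLU Networks with Orthonormal Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected squared loss of fitting a sum of $k$ ReLU neurons with orthonormal weight vectors, under standard Gaussian inputs. Safran and Shamir showed that training a network of the same size leads to spurious local minima. We prove that once a single linear unit is added to the trained network, none remain: for every $k$ and every dimension $d\ge k$, each local minimum is global, and each other critical point is a strict saddle. This also holds for any smaller number of trained neurons, where we determine all the minima explicitly. For networks of equal size, the absence of spurious minima extends to nearly all targets in high dimensions. A quantitative version shows that a simple descent method, with a penalty that keeps neurons away from the origin, learns the target in polynomially many steps. The proofs use no computer assistance.

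## 1 Introduction

For several non-convex learning problems, including phase retrieval and orthogonal tensor decomposition, the success of local search has a clean explanation: all local minima are global, and all saddle points have a direction of negative curvature. One would like to have such a theorem for ReLU networks. The usual test case is

$$\min_{w_1,\dots,w_k}\ \mathbb E_{x\sim\mathcal N(0,I)}\Big[\tfrac12\Big(\sum_{i=1}^k[w_i^\top x]_+-\sum_{j=1}^k[v_j^\top x]_+\Big)^2\Big],\tag{1}$$

where $v_1,\dots,v_k\in\mathbb R^d$ are orthonormal. Safran and Shamir (2018) proved that Eq. (1) has spurious local minima for $6\le k\le20$. At $k=20$, gradient descent ended at one in 94% of their runs. They suggested that a positive result in this setting would have to rely on over-parameterization.

In this paper, we show that the obstruction lies entirely in the linear part of the network. We keep the inputs, the targets and the loss, and give the trained network a skip connection $x\mapsto b^\top x$:

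$$F(W,b)=\mathbb E_{x\sim\mathcal N(0,I)}\Big[\tfrac12\Big(\sum_{i=1}^n[w_i^\top x]_++b^\top x-\sum_{j=1}^k[v_j^\top x]_+\Big)^2\Big],\qquad W=(w_1,\dots,w_n).\tag{2}$$

Our main result is that **Eq. (2) has no spurious local minima for any $n\le k\le d$**. In particular, no spare ReLU neuron is needed.

Since $[-z]_+=[z]_+-z$, it is clear that a skip connection can compensate for a neuron pointing opposite to its target. The difficulty is to rule out every other trap. Two neurons might share a target, one neuron might average several targets, or all neurons might be nearly orthogonal to all targets. We show that none of these configurations is stable.

Sec. 2 states the results and explains the method, and Sec. 3 contains the proofs.

### 1.1 Related Work

The spurious minima of Eq. (1) have been studied in detail. Arjevani and Field (2021, 2022) constructed infinite families of them, and showed that extra neurons destabilize particular families. Safran et al. (2021) proved a conditional result of the latter kind. Huang et al. (2026) organize the minima by the number of neurons that are anti-aligned with a target.

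The global positive results that we know of for the squared loss require targets spanning at most two dimensions. Wu et al. (2018) and Li et al. (2026) treat two neurons. The closest work is that of Zimmermann et al. (2026), to whom we owe the idea of removing these minima with a skip connection. They prove that it does so for positive targets with planar features, whenever the trained network is at least as wide as the target. Their theorem and ours overlap only for $k\le2$. Ours appears to be the first with an unbounded number of linearly independent target neurons.

Other guarantees for general $k$ are local (Zhong et al., 2017; Zhou et al., 2021), use polynomial over-parameterization (Li et al., 2020), or replace the squared loss by a specially designed objective (Ge et al., 2018). The passage from ReLUs with a linear term to the absolute value activation is standard, and appears for instance in Zhou et al. (2021).

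## 2 Main Result and Proof Technique

Throughout, $\kappa=\pi/2-1$. The function $F$ is twice continuously differentiable wherever all $w_i$ are nonzero, and the term *critical point* refers to such points.

**Theorem 1.** *Let $1\le n\le k\le d$, and let $v_1,\dots,v_k$ be orthonormal. The following are equivalent:*

1. *$(W,b)$ is a global minimum of $F$.*
2. *$(W,b)$ is a local minimum of $F$.*
3. *$(W,b)$ is a critical point of $F$ with positive semidefinite Hessian.*
4. *For some distinct indices $j_1,\dots,j_n$ and some choice of signs,*
$$w_i=\pm\frac{k+\kappa}{n+\kappa}\,v_{j_i}\quad\text{for all } i,\qquad b=\frac12\Big(\sum_jv_j-\sum_iw_i\Big).$$

**Remark 1.** The proof gives the same description of the minimizing $W$ when both networks use the activation $|z|$ and there is no skip connection. By homogeneity, training positive output weights creates no spurious local minima either. We do not settle the case $n>k$, since our argument uses linear independence of the trained neurons.

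Safran and Shamir (2018) showed that their minima occur for nearly all targets in high dimensions. The skip connection removes them in the same generality.

**Corollary 1.** *For every $k$ there is $\delta_k>0$ such that if $n=k$ and $|v_i^\top v_j-\mathbf 1_{i=j}|\le\delta_k$ for all $i,j$, then every local minimum of $F$ has zero loss. For fixed $k$ and i.i.d. targets drawn from $\mathcal N(0,cI)$, this conclusion holds with probability $1-\exp(-\Omega(d))$.*

For the algorithmic statement, we avoid the non-smooth points $w_i=0$ by using
$$\tilde F=F+300k^2\sum_i\big[\tfrac12-\|w_i\|\big]_+^3 .$$
The penalty vanishes near the global minima.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n=k\ge2$, let $|v_i^\top v_j-\mathbf 1_{i=j}|\le k^{-C}$ for all $i,j$, and let $0<\epsilon\le k^{-C}$. Every point satisfying*
$$\tilde F\le4k^2,\qquad\|\nabla\tilde F\|\le\epsilon,\qquad\nabla^2\tilde F\succeq-\epsilon I$$
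*has $F\le k^C\epsilon^2$. From any initial point with $b=0$ and $\frac12\le\|w_i\|\le2$, gradient descent with negative-curvature steps reaches such a point within $k^C\epsilon^{-3}$ iterations.*

Targets and initial weights drawn from $\mathcal N(0,I/d)$ satisfy these assumptions with high probability once $d$ exceeds a fixed polynomial in $k$.

We now explain how Thm. 1 is proved. We never solve the stationarity equations. Instead, we evaluate the Hessian along three directions constructed from the critical point itself.

1. A *rotation* of the whole network shows that all neurons lie in the span of the targets.
2. A *stretch* along the direction least covered by the neurons shows that they form a well-conditioned system, with constants independent of $k$.
3. The last direction moves one neuron toward the target closest to it. By itself, this would increase its overlap with the other neurons. We therefore also move the others, along the vector *dual* to the chosen neuron.

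The dual vector is orthogonal to all the other neurons, so their mutual angles do not change to first order. Their remaining interaction can be eliminated exactly, using the stationarity equations. The curvature is then bounded by a function of a single number, the correlation $t$ between the chosen neuron and its target. This function is negative on all of $(0,1)$, which forces every neuron to be exactly parallel to a target.

## 3 Proofs

We use the functions
$$\varphi(t)=\sqrt{1-t^2}+t\arcsin t,\qquad A(t)=\arcsin t-t,\qquad h(t)=\frac{\varphi(t)-1}{\kappa},\qquad\mu(t)=\frac{h(t)-tA(t)}{t^2}.$$
Thus $\varphi'=\arcsin$, $\varphi''(t)=(1-t^2)^{-1/2}=1+A'(t)$ and $h(1)=1$. Scalar functions act on vectors entrywise. The next lemma collects the elementary inequalities we need, and is proved in Subsection 3.4.

**Lemma 1.** *Let $t\in(0,1]$ and $s=\sqrt{1-t^2}$.*

*(a) $\frac78t^2\le h(t)\le t^2$ and $tA'(t)\ge3A(t)$. The function $A(t)/t^3$ is increasing. The function $\mu$ is decreasing, with $\mu(1)>0.429$, $\mu(0.98)>0.59$ and $\mu(0.93)>0.684$.*

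*(b) $t\arcsin t-A(t)\ge h(t)$.*

*(c) $2(1-t)(1/s-2)\le A(t)$ for $t<1$.*

*(d) $t-s\arcsin t\ge\frac74A(t)$.*

*(e) Let $u$ be a unit vector with $\|u\|_\infty=t$, and let $f=A(u)-(u^\top A(u))u$. Then $\|f\|\le A(t)/(2t)$ and $\|f\|<0.1$. If $t^2\ge\frac12$, then $\|f\|\le sA(t)$. If $t\le0.93$, then $\|f\|\le0.115\,t$ and $s\|f\|\le0.06\,t$.*

### 3.1 Proof of Thm. 1

#### 3.1.1 Closed-form Expressions

Write $[z]_+=(|z|+z)/2$. Since even and odd functions are orthogonal,
$$F=\frac{L(W)}{2\pi}+\frac12\Big\|b+\frac12\sum_iw_i-\frac12\sum_jv_j\Big\|^2,\tag{3}$$
where
$$L(W)=\frac\pi4\,\mathbb E[r(x)^2],\qquad r(x)=\sum_i|w_i^\top x|-\sum_j|v_j^\top x|.$$
After an affine change of variables, the second term of Eq. (3) is a positive definite quadratic in an independent variable. It therefore suffices to study $L$.

Let $\Phi(u)=\frac\pi2\mathbb E\big[r(x)|u^\top x|\big]$. We first dispose of the non-smooth points.

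**Lemma 2.** *For arbitrary targets, a local minimum of $L$ with some $w_l=0$ has $L=0$.*

*Proof.* Moving $w_l$ to $\tau u$, for small $\tau>0$, gives $\Phi(u)\ge0$ for every $u$. Rescaling $w_i$ gives $\Phi(w_i)=0$. Hence $2L=\sum_i\Phi(w_i)-\sum_j\Phi(v_j)\le0$. ∎

Now take $v_j=e_j$, and write $w_i=a_iu_i$ with $a_i>0$ and $\|u_i\|=1$. Let $u_{ij}$ be the $j$-th coordinate of $u_i$, and put
$$G_{im}=u_i^\top u_m,\qquad q_{im}=\arcsin G_{im},\qquad\chi_i=\sum_{m\ne i}a_mG_{im}q_{im}\ge0.$$
The formula of Cho and Saul (2009) gives $\mathbb E|u^\top x||u'^\top x|=\frac2\pi\varphi(u^\top u')$ for unit vectors. Therefore
$$L=\frac12\sum_{i,m}a_ia_m\varphi(G_{im})-\sum_i\sum_{j\le k}a_i\varphi(u_{ij})+\text{const}.$$

Near $u=u'$, the function $\varphi(u^\top u')$ equals $\frac\pi2u^\top u'$ plus $\|u-u'\|^3$ times an analytic function of $\|u-u'\|^2$. The situation near $u=-u'$ is symmetric. Consequently, away from zero vectors, $L$ has a locally Lipschitz Hessian, jointly in the weights and the targets.

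Let $\xi_i=\sum_{j\le k}\arcsin(u_{ij})e_j$. Define a symmetric $n\times n$ matrix $S$ by
$$S_{im}=a_ia_mq_{im}\quad(i\ne m),\qquad S_{ii}=a_i(u_i^\top\xi_i-\chi_i).$$
Stationarity with respect to $a_i$ and to $u_i$ reads, respectively,
$$\sum_ma_m\varphi(G_{im})=\sum_{j\le k}\varphi(u_{ij}),\qquad\sum_mS_{im}u_m=a_i\xi_i.\tag{4}$$

Keep the $a_i$ fixed, and move each $u_i$ along a great circle with initial velocity $\eta_i\perp u_i$. Let $\gamma_{im}=\eta_i^\top u_m+\eta_m^\top u_i$ be the derivative of $G_{im}$. The second derivative of $G_{im}$ is $2\eta_i^\top\eta_m-G_{im}(\|\eta_i\|^2+\|\eta_m\|^2)$, and that of $u_{ij}$ is $-u_{ij}\|\eta_i\|^2$. So the second derivative of $L$ is
$$Q(\eta)=\sum_{i,m}S_{im}\eta_i^\top\eta_m+\sum_{i<m}a_ia_m\varphi''(G_{im})\gamma_{im}^2-\sum_i\sum_{j\le k}a_i\varphi''(u_{ij})\eta_{ij}^2.\tag{5}$$
By the expansion above, a term involving $\varphi''(\pm1)$ is to be read as zero.

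**In Lemmas 3–7, we assume that Eq. (4) holds and that $Q(\eta)\ge0$ for all such $\eta$.** This is the case at any critical point with positive semidefinite Hessian.

#### 3.1.2 Reduction to the Span of the Targets

**Lemma 3.** *All $u_i$ lie in $\mathbb R^k=\operatorname{span}(e_1,\dots,e_k)$.*

*Proof.* Otherwise, there is a unit vector $o\perp\mathbb R^k$ for which $c=(u_i^\top o)_i$ is nonzero. By Eq. (4), $Sc=0$. Thus $S$ has rank less than $n\le k$, and the $\xi_i$ do not span $\mathbb R^k$. Choose a unit vector $z\in\mathbb R^k$ orthogonal to all of them, and let $y=(u_i^\top z)_i$. Then $Sy=0$ as well.

Take $\eta_i=c_iz-y_io$. All $\gamma_{im}$ vanish, and $\varphi''\ge1$, so
$$Q\le c^\top Sc+y^\top Sy-\sum_ia_ic_i^2<0,$$
a contradiction. ∎

From now on we work in $\mathbb R^k$. Define
$$\beta_i=u_i^\top A(u_i),\qquad f_i=A(u_i)-\beta_iu_i,\qquad T=S-\operatorname{diag}(a_i),\qquad M=\sum_ia_iu_iu_i^\top .$$
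Then $T_{ii}=a_i(\beta_i-\chi_i)$. The second equation in Eq. (4) takes either of the forms
$$\sum_mT_{im}u_m=a_iA(u_i),\qquad f_i=\sum_{m\ne i}a_mq_{im}u_m-\chi_iu_i,\tag{6}$$
and Eq. (5) becomes
$$Q(\eta)=\sum_{i,m}T_{im}\eta_i^\top\eta_m+\sum_{i<m}a_ia_m\varphi''(G_{im})\gamma_{im}^2-\sum_{i,j}a_iA'(u_{ij})\eta_{ij}^2.\tag{7}$$
The first equation in Eq. (4) can be written as
$$R_i=\Delta+r_i,\quad\text{where}\quad R_i=\sum_ma_mh(G_{im}),\quad r_i=\sum_jh(u_{ij}),\quad\Delta=\frac{k-\sum_ma_m}\kappa.\tag{8}$$

By Lemma 1(a), $\frac78\le r_i\le1$. If $\Delta<0$, then $a_i\le R_i<1$ for every $i$, so $\sum_i a_i<n\le k$, contradicting $\Delta<0$. Hence
$$\Delta\ge0,\qquad R_i\ge r_i\ge\tfrac78,\qquad r_i-\beta_i\ge\mu(\|u_i\|_\infty)>0.429.\tag{9}$$
Finally, Lemma 1(b) gives
$$D_i:=a_i+\chi_i-\sum_{m\ne i}a_m|A(G_{im})|\ \ge\ R_i.\tag{10}$$

#### 3.1.3 Bounds on the Spectrum of $M$

**Lemma 4.** *The inequality*
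$$Q(\eta)\le\Big\|\sum_ia_iu_i\eta_i^\top\Big\|_F^2+2c\sum_ia_i\eta_i^\top M\eta_i-\sum_ia_i(R_i-\beta_i)\|\eta_i\|^2$$
*holds with $c=2$, and also with any $c\ge\max_{i\ne m}\varphi''(G_{im})$.*

*Proof.* Let $\sigma_{im}\in\{\pm1\}$ be the sign of $G_{im}$. Using $q_{im}=G_{im}+A(G_{im})$, the first sum in Eq. (7) equals
$$\Big\|\sum_ia_iu_i\eta_i^\top\Big\|_F^2-\sum_ia_i(D_i-\beta_i)\|\eta_i\|^2-\sum_{i<m}a_ia_m|A(G_{im})|\,\|\eta_i-\sigma_{im}\eta_m\|^2.$$
We have $\sigma_{im}\gamma_{im}=(\eta_i-\sigma_{im}\eta_m)^\top(\sigma_{im}u_m-u_i)$, and so $\gamma_{im}^2\le2(1-|G_{im}|)\|\eta_i-\sigma_{im}\eta_m\|^2$. By Lemma 1(c),
$$\varphi''(G_{im})\gamma_{im}^2\le c\,\gamma_{im}^2+|A(G_{im})|\,\|\eta_i-\sigma_{im}\eta_m\|^2$$
for $c=2$. For the other choice of $c$ this is immediate. Moreover, $\sum_{i<m}a_ia_m\gamma_{im}^2\le2\sum_ia_i\eta_i^\top M\eta_i$. The lemma follows from Eq. (10), after dropping the last sum in Eq. (7). ∎

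Call a nonempty set $I\subseteq[n]$ *admissible* if every $u_m$ with $m\notin I$ has the form $\pm e_j$ and is orthogonal to all the other neurons. In particular, $[n]$ is admissible. For admissible $I$, the space $E_I=\operatorname{span}\{u_i:i\in I\}$ is invariant under $M$. Let $t_I=\max_{i\in I}\|u_i\|_\infty$.

**Lemma 5.** *The vectors $u_1,\dots,u_n$ are linearly independent. For admissible $I$, the least eigenvalue $\lambda$ of $M$ on $E_I$ satisfies*
$$\lambda>0.108,\qquad\lambda>0.158\ \text{ if } t_I\le0.98,\qquad\lambda>\tfrac3{16}\ \text{ if }t_I\le0.93.$$
*For each $i\in I$,*
$$\sum_{m\ne i}a_mq_{im}^2\le\frac{\|f_i\|^2}\lambda,\qquad a_i\ge R_i-\frac{\|f_i\|^2}\lambda.\tag{11}$$
*In particular, $a_i>0.78$, and $q_{im}^2<0.12$ for $m\ne i$.*

*Proof.* Suppose that $\sum_ia_ix_iu_i=0$ with $x\ne0$. Since $n\le k$, some unit $z\in\mathbb R^k$ is orthogonal to all $u_i$. For $\eta_i=x_iz$, Lemma 4 and Eq. (9) give $Q<0$. This proves linear independence.

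It follows that $\|\sum_{m\in I}a_mx_mu_m\|^2\ge\lambda\sum_{m\in I}a_mx_m^2$ for all $x$. Applying this to the expression for $f_i$ in Eq. (6) gives the first part of Eq. (11). The second part follows from $h(G_{im})\le q_{im}^2$.

To bound $\lambda$, we may assume $\lambda\le\frac15$. Let $z\in E_I$ be a corresponding unit eigenvector, and let $y_i=u_i^\top z$. Then $\sum_ia_iy_i^2=\lambda$ and $\sum_ma_mG_{im}y_m=\lambda y_i$. By Eq. (6),
$$f_i^\top z=(\lambda-a_i-\chi_i)y_i+\sum_{m\ne i}a_mA(G_{im})y_m.$$
At an index maximizing $|y_i|$, this gives $(D_i-\lambda)|y_i|\le\|f_i\|<0.1$. As $D_i-\lambda\ge0.675$, we have $y_i^2<0.022$ for all $i$.

Take $\eta_i=y_i(z-y_iu_i)$, and let $\rho_i=u_i^\top Mu_i$. By Lemma 1(a), $\rho_i\le1.15R_i$. We have
$$\|\eta_i\|^2=y_i^2(1-y_i^2),\qquad\eta_i^\top M\eta_i=y_i^2\big(\lambda+y_i^2(\rho_i-2\lambda)\big).$$
Also, using $2y_i^2y_m^2\le y_i^4+y_m^4$,
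$$\Big\|\sum_ia_iu_i\eta_i^\top\Big\|_F^2=\lambda^2-2\lambda\sum_ia_iy_i^4+\sum_{i,m}a_ia_mG_{im}^2y_i^2y_m^2\le\sum_ia_i\eta_i^\top M\eta_i.$$
Lemma 4 now yields
$$0\le Q\le\sum_{i\in I}a_iy_i^2\Big[(1+2c)\big(\lambda+y_i^2(1.15R_i-2\lambda)\big)-(R_i-\beta_i)(1-y_i^2)\Big].$$

The bracket increases with $y_i^2$, so we may replace $y_i^2$ by $0.022$. For $c\le2$ the result decreases with $R_i$, so we may then replace $R_i$ by $r_i$. Using $r_i\le1$ and Eq. (9), we obtain
$$(1+2c)(0.956\lambda+0.0253)\ge0.978\,\mu(t_I).\tag{12}$$

We apply this twice. With $c=2$, it gives $\lambda>0.061$. Eq. (11) then gives $a_i>0.711$ for $i\in I$, and $|q_{im}|<0.481$ for $i\ne m$. Hence $\varphi''(G_{im})=1/\cos q_{im}<1.13$. With $c=1.13$, Eq. (12) becomes
$$\lambda\ge\frac{0.3\,\mu(t_I)-0.0253}{0.956}.$$
The three values of $\mu$ in Lemma 1(a) give the three bounds on $\lambda$. The last assertion follows from Eq. (11) with $\lambda>0.108$. ∎

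**Lemma 6.** *If $I$ is admissible and $t_I\le0.93$, then the largest eigenvalue $\Lambda$ of $M$ on $E_I$ satisfies $\Lambda\le1.4\,a_l$ for all $l\in I$.*

*Proof.* Let $z\in E_I$ be a corresponding unit eigenvector, let $y_i=u_i^\top z$, and let
$$B=\max_{i\in I}\Big(a_i+\chi_i+\sum_{m\ne i}a_m|A(G_{im})|\Big).$$
By Eq. (6), and again splitting $q_{im}=G_{im}+A(G_{im})$,
$$\sum_ia_iy_iA(u_i)^\top z=y^\top Ty\ge\Lambda^2-B\Lambda+\sum_ia_i\beta_iy_i^2.$$
For $i\in I$, completing a square gives
$$A(u_{ij})(y_iz_j-u_{ij}y_i^2)\le\frac{A(t_I)}{4t_I^3}u_{ij}^2z_j^2\le0.083\,u_{ij}^2z_j^2.$$
Multiply by $a_i$ and sum over $i\in I$ and $j$. Since $\sum_{i\in I}a_iu_{ij}^2\le\Lambda$, we get $\Lambda\le B+0.083$.

By Lemma 5, $\sum_{m\ne i}a_mq_{im}^2\le\|f_i\|^2/\lambda<0.054$. Moreover, for $m\ne i$,
$$G_{im}q_{im}+|A(G_{im})|\le q_{im}^2+|q_{im}|^3/6\le1.06\,q_{im}^2.$$
As $a_i\le R_i\le\Delta+1$, it follows that $\Lambda\le\Delta+1.141$. On the other hand, Eq. (11) gives $a_l\ge\Delta+0.821$. Since $\Delta\ge0$, the ratio is at most $1.4$. ∎

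#### 3.1.4 A Direction of Negative Curvature

**Lemma 7.** *Let $I$ be admissible, let $l\in I$, and suppose that $t=\|u_l\|_\infty<1$. Assume that $t=t_I$ or $t>0.98$. Then, with $s=\sqrt{1-t^2}$, there are velocities $\eta_i\perp u_i$ of norm at most $2$ such that*
$$Q(\eta)\le-\frac{a_l}8\cdot\frac{s^3A(t)}t.$$

*Proof.* Write $a,u,\beta,\chi,f$ for $a_l,u_l,\beta_l,\chi_l,f_l$. Since $L$ is even in each neuron, we may assume $u_{lj}=t$ for some $j$.

Let $z\in E_I$ be the dual vector, defined by $z^\top u=1$ and $z^\top u_m=0$ for $m\ne l$. Put $p=z-u$. Then $p\perp u$ and $p^\top u_m=-G_{lm}$ for $m\ne l$. So $\lambda\|p\|^2\le p^\top Mp\le\sum_{m\ne l}a_mq_{lm}^2$, and Eq. (11) gives
$$\|p\|\le\|f\|/\lambda<1.\tag{13}$$
The direction we use is
$$\eta_l=e_j-tu,\qquad\eta_m=-u_{mj}\,z\quad(m\ne l).$$
Note that $\|\eta_l\|=s$ and $z_j=t+\eta_l^\top p\ge t-s\|p\|$. Define
$$\beta'=\beta-tA(t),\qquad\omega=\sum_{m\ne l}a_mu_{mj}A(u_{mj})\ge0,\qquad N=A(t)-t(\beta-\chi).$$
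Since $t$ is the largest entry of $u$, we have $0\le\beta'\le s^2A(t)/t$. Hence $N=s^2A(t)-t\beta'+t\chi\ge0$. We treat the three sums in Eq. (7) in turn.

*The first sum.* Take the $j$-th coordinate in Eq. (6). For $i=l$ it gives
$$\sum_{m\ne l}T_{lm}u_{mj}=aN.$$
Multiplying the equation for each $i\ne l$ by $u_{ij}$ and summing gives
$$\sum_{i,m\ne l}T_{im}u_{ij}u_{mj}=\omega-atN.$$
Therefore
$$\begin{aligned}\sum_{i,m}T_{im}\eta_i^\top\eta_m&=a(\beta-\chi)s^2-2aN\eta_l^\top p+(1+\|p\|^2)(\omega-atN)\\&=(1+\|p\|^2)\omega+a(\beta'-\chi)-aN\big(t\|p\|^2+2\eta_l^\top p\big)\\&\le(1+\|p\|^2)\omega+at^2(\beta'-\chi)+as^4A(t)/t.\end{aligned}$$
The last step uses $N\ge0$ and $t\|p\|^2+2\eta_l^\top p\ge-s^2/t$.

*The second sum.* We have $\gamma_{im}=0$ for $i,m\ne l$, and $\gamma_{lm}=-tG_{lm}$. The sum therefore equals $at^2(\chi+\mathcal E)$, where
$$\mathcal E=\sum_{m\ne l}a_m\sin q_{lm}\,(\tan q_{lm}-q_{lm})\le0.36\sum_{m\ne l}a_mq_{lm}^4\le\frac{\|f\|^4}{2\lambda^2}.\tag{14}$$
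Here we used $q_{lm}^2<0.12$, $a_m>0.78$ and Eq. (11).

*The third sum.* Keep only the terms belonging to neuron $l$ or to coordinate $j$. By Lemma 1(a), and since $A'(t)=1/s-1$, the sum is at least
$$a(1-s)s^3+3at^2\beta'+3z_j^2\omega.$$

When the three are combined, $\chi$ cancels and $\beta'$ has a negative coefficient. By Lemma 1(d),
$$(1-s)s^3-\frac{s^4A(t)}t=\frac{s^3(t-s\arcsin t)}t\ge\frac74\cdot\frac{s^3A(t)}t.$$
We arrive at
$$\frac Qa\le\frac{K\omega}a+\mathcal E-\frac74\cdot\frac{s^3A(t)}t,\qquad K=1+\|p\|^2-3z_j^2.\tag{15}$$

*Case 1: $t>0.93$.* Lemma 5 and Eq. (13) give the following bounds.

| Range | $\lambda>$ | $\lVert p\rVert\le$ | $s\le$ | $z_j\ge$ | $K\le$ |
|---|---|---|---|---|---|
| $0.93<t\le0.98$ | $0.158$ | $0.633$ | $0.368$ | $0.697$ | $-0.05$ |
| $0.98<t<1$ | $0.108$ | $0.926$ | $0.199$ | $0.795$ | $-0.03$ |

So the first term of Eq. (15) is nonpositive. By Eq. (14), Lemma 1(e) and $A(t)\le\kappa$,
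$$\mathcal E\le43\|f\|^4\le4.3\,s^3A(t)^3\le1.41\,s^3A(t)/t.$$
Since $1.41-1.75<-\frac18$, the claim follows.

*Case 2: $t=t_I\le0.93$.* Now $\lambda>3/16$. Lemma 1(e) and Eq. (13) give $\|p\|\le0.614\,t$ and $s\|p\|\le0.32\,t$. Thus
$$K\le1+(0.614\,t)^2-3(0.68\,t)^2\le s^2.$$
Neurons outside $I$ have $u_{mj}=0$. By maximality of $t$ and Lemma 6,
$$\omega\le\frac{A(t)}t(\Lambda-at^2)\le\frac{aA(t)}t(s^2+0.4).$$
Since $0.367\le s\le1$, we have $s+0.4/s\le1.46$, and so $K\omega/a\le1.46\,s^3A(t)/t$. Finally,
$$\mathcal E\le14.3\|f\|^4\le0.0143\,\frac{A(t)}{2t}\le0.15\,\frac{s^3A(t)}t.$$
Since $1.46+0.15-1.75<-\frac18$, the claim follows again. ∎

#### 3.1.5 Completing the Proof

Suppose that statement 3 holds, and let $I=\{i:\|u_i\|_\infty<1\}$. A neuron outside $I$ has $f_i=0$. By Eq. (11), applied to the admissible set $[n]$, it is orthogonal to all the other neurons. So if $I$ were nonempty, it would be admissible, and Lemma 7 would give $Q<0$.

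Hence all neurons lie on coordinate axes, and these axes are distinct by Lemma 5. Eq. (8) gives $a_i=\Delta+1$ for all $i$, whose solution is $a_i=(k+\kappa)/(n+\kappa)$. Eq. (3) determines $b$. Thus 3 implies 4.

Clearly 1 implies 2. A network with fewer than $k$ nonzero neurons cannot have $L=0$, because $\sum_{j\le k}|x_j|$ is non-differentiable on $k$ distinct hyperplanes. By Lemma 2, a local minimum therefore has no zero neuron, so 2 implies 3.

Finally, $L$ is coercive, so a global minimum exists, and we have shown that it satisfies 4. All points satisfying 4 have the same loss, by symmetry. Hence 4 implies 1. ∎

### 3.2 Proof of Corollary 1

We first record the curvature at the global minima for $n=k$. At $w_i=v_i=e_i$, the Hessian of $L$ in a direction $(\zeta_1,\dots,\zeta_k)$ equals
$$\frac\pi2\,\mathbb E\Big(\sum_i\operatorname{sign}(x_i)\zeta_i^\top x\Big)^2=\frac\pi2\sum_i\|\zeta_i\|^2+\sum_{i\ne m}(\zeta_{ii}\zeta_{mm}+\zeta_{im}\zeta_{mi})\ge\kappa\sum_i\|\zeta_i\|^2.\tag{16}$$
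The same bound holds at all other global minima.

Suppose that the first assertion fails. Then there is a sequence of targets, with Gram matrices tending to the identity, each having a local minimum with $L>0$. By Lemma 2, these minima have no zero neuron. We restrict to the span of the neurons and targets, rotate, and pass to a subsequence. In this way we may assume that the dimension is fixed and that $v_j\to e_j$. Stationarity in $a_i$ and $1\le\varphi\le\pi/2$ show that the norms are bounded. So we may also assume that all $a_i$ and $u_i$ converge.

Let $n'$ be the number of neurons with a nonzero limit. By continuity, these limits form a critical point with positive semidefinite Hessian for width $n'$. By Thm. 1, they equal $\pm ae_j$ for $j\in J$, where $|J|=n'$ and $a=(k+\kappa)/(n'+\kappa)$.

If $n'=k$, then by Eq. (16) the perturbed objectives are eventually strongly convex on a fixed ball around the limit. This ball eventually contains both our local minimum and a point of zero loss, a contradiction.

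If $n'<k$ (including $n'=0$), then $a>1$, and on the unit sphere the limiting function $\Phi$ satisfies
$$\frac{\Phi(u)}\kappa=(a-1)\Big(\sum_{j\in J}h(e_j^\top u)-1\Big)-\sum_{j\in[k]\setminus J}h(e_j^\top u).$$
Let $u$ be the limiting direction of a vanishing neuron. Stationarity in its norm gives $\Phi(u)=0$, which forces $u=\pm e_j$ for some $j\in J$. Now take the second-order condition for rotating this neuron alone, and divide it by the neuron's norm. In the limit, it says that the spherical Hessian of $\Phi$ at $u$ is positive semidefinite. However, for $j'\in[k]\setminus J$,
$$\Phi(u\cos\tau+e_{j'}\sin\tau)\le-\tfrac12\sin^2\tau.$$
This contradiction proves the first assertion.

The second follows by scaling the targets by $1/\sqrt{cd}$ and applying Gaussian concentration to their Gram matrix. ∎

### 3.3 Proof of Thm. 2

Below, all exponents in $k^{O(1)}$ are absolute and independent of $C$.

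If $\tilde F\le4k^2$, the penalty forces $a_i>\frac14$, and Jensen's inequality $\mathbb E[r^2]\ge(\mathbb E r)^2$ gives $\sum_ia_i\le10k$. On the larger region $\frac18\le a_i\le20k$, the gradient and Hessian are $k^{O(1)}$-Lipschitz in the weights and the targets, by the expansion in Subsection 3.1.1.

Let $\tilde L=L+2\pi(\tilde F-F)$. Call $W$ *$\delta$-stationary* if $\frac14\le a_i\le10k$ for all $i$, $\|\nabla\tilde L\|\le\delta$ and $\nabla^2\tilde L\succeq-\delta I$.

**Lemma 8.** *There is an absolute constant $C_0$ such that, for orthonormal targets, $n=k\ge2$ and $\delta\le k^{-C_0}$, every $\delta$-stationary point is within $k^{O(1)}\delta^{1/9}$ of a global minimum of $L$.*

*Proof.* Write $\delta'$ for any quantity of the form $k^{O(1)}\delta$. The penalty depends only on the norms, and is nonincreasing in each of them. At a $\delta$-stationary point, it follows that:

- the second equation in Eq. (4) holds up to $\delta'$;
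- $Q(\eta)\ge-\delta'\sum_i\|\eta_i\|^2$;
- $\partial L/\partial a_i\ge-\delta'$, and $|\partial L/\partial a_i|\le\delta'$ whenever $a_i\ge\frac12$.

*Step 1: the span.* In the notation of Lemma 3, $\|Sc\|\le\delta'$. The $k\times k$ matrix $X$ with rows $a_i\xi_i^\top$ therefore satisfies $\|X^\top c\|\le\delta'$. If $c\ne0$, choose a unit $z\in\mathbb R^k$ with $\|Xz\|\le\delta'/\|c\|$. Then $\|Sy\|\le\delta'/\|c\|$, and the same rotation gives
$$-\delta'\le Q\le\delta'/\|c\|-\|c\|^2/4.$$
Thus $\|c\|^3\le\delta'$ for every unit $o\perp\mathbb R^k$. Replace each $u_i$ by its normalized projection onto $\mathbb R^k$. This moves the point by $k^{O(1)}\delta^{1/3}$, and the new point is $\delta_1$-stationary with $\delta_1=k^{O(1)}\delta^{1/3}$.

*Step 2: the earlier estimates.* Consider any $\delta$-stationary point whose neurons lie in $\mathbb R^k$. If $\Delta<0$, some $a_i$ exceeds $1$, and for this index $a_i\le R_i\le\Delta+1+\delta'$. So Eq. (9) holds up to $\delta'$.

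Lemma 4 and Eq. (10) do not use stationarity. In Lemma 5, the proof of linear independence is unchanged, $\|f_i\|$ is replaced by $\|f_i\|+\delta'$, and Eq. (12) acquires an additive error $\delta'$. The last point uses $\sum_i\|\eta_i\|^2\le4\sum_ia_iy_i^2$. The numerical bounds of Lemma 5 have fixed positive slack, so they persist when $\delta'$ is below an absolute constant. In particular $a_i>0.78$, so Eq. (8) also holds up to $\delta'$.

In Lemmas 6 and 7, Eqs. (6) and (8) are multiplied only by quantities of size $k^{O(1)}$. We divide only by $a_i,\lambda,\Lambda=\Omega(1)$ and by $t\ge k^{-1/2}$. Hence the conclusions of both lemmas hold with an additive error $\delta'$.

*Step 3: alignment.* Apply Step 2 to the point from Step 1, with $I=[k]$. By Lemma 7, each neuron with $\|u_l\|_\infty>0.98$ lies within $k^{O(1)}\delta_1^{1/3}$ of a coordinate axis. By Eq. (11) and Lemma 1(e), its inner products with the other neurons obey the same bound. Move these neurons onto their axes, which are distinct. Project the other neurons onto the orthogonal complement of those axes, keeping all norms fixed.

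The resulting point is within $\delta_2=k^{O(1)}\delta^{1/9}$ of the original one, and is $\delta_2$-stationary. If any neurons remain off the axes, they form an admissible set $I$ with $k^{-1/2}\le t_I\le0.99$. Lemma 7 then gives $Q\le-\Omega(1/k)+k^{O(1)}\delta_2$, which is impossible for large $C_0$. So all neurons lie on distinct axes, and Eq. (8) gives $|a_i-1|\le k^{O(1)}\delta_2$. ∎

Now take a point as in Thm. 2, and replace the targets by the nearest orthonormal system. By Eq. (3) and the Lipschitz bounds, $W$ is $k^{O(1)-C}$-stationary for these new targets. By Lemma 8, it is within $k^{O(1)-C/9}$ of one of their global minima $W^*$.

By Eq. (16), for large $C$ the function $L$ for the original targets is $\kappa/2$-strongly convex on a ball of radius $k^{-O(1)}$ around $W^*$. The penalty vanishes on this ball. For large $C$, the ball contains both $W$ and a point of zero loss. Hence $L(W)\le\|\nabla L(W)\|^2/\kappa$, and Eq. (3) gives $F\le k^{O(1)}\epsilon^2$.

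The algorithm takes steps of length $\epsilon/k^{C_1}$, for a large absolute constant $C_1$. If $\|\nabla\tilde F\|>\epsilon$, it steps against the gradient. Otherwise, if the Hessian has an eigenvalue below $-\epsilon$, it steps along a corresponding eigenvector, signed to have a nonpositive inner product with the gradient. If neither applies, it stops.

Initially $\tilde F\le4k^2$. By Taylor's theorem, each step lowers $\tilde F$ by at least $\epsilon^3/k^{O(1)}$. So the algorithm stops within $k^{O(1)}\epsilon^{-3}$ steps. ∎

### 3.4 Technical Proofs

*Proof of Lemma 1.* Write $t=\sin x$ and $s=\cos x$, with $x\in(0,\pi/2]$.

(a) The power series of $\arcsin$ gives $\varphi(t)=1+t^2/2+\sum_pg_pt^p$, where $p$ runs over the even integers from $4$ and $g_p>0$. Thus $A(t)=\sum_ppg_pt^{p-1}$. Together with $1/(2\kappa)>7/8$, this proves the claims about $h$ and $A$. Also,
$$\mu(t)=\frac1{2\kappa}-\sum_p\Big(p-\frac1\kappa\Big)g_pt^{p-2}$$
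is decreasing. Substitution gives $\mu(1)=0.4292\ldots$, $\mu(0.98)=0.5903\ldots$ and $\mu(0.93)=0.6846\ldots$.

(b) The difference of the two sides vanishes at $t=0$ and at $t=1$. Its derivative in $t$ is $1+(1-1/\kappa)x-\tan(\pi/4-x/2)$, which is concave in $x$ and vanishes at $0$. The difference thus first increases and then decreases, so it is nonnegative.

(c) This is trivial for $s\ge\frac12$. Otherwise $t>\sqrt3/2$, and the left side equals $2s(1-2s)/(1+t)<0.14<A(\sqrt3/2)$.

(d) The difference of the two sides has $x$-derivative $\big(x-\frac74\tan\frac x2\big)\sin x$. The first factor is concave and vanishes at $0$, so the difference first increases and then decreases. Its endpoint values are $0$ and $1-\frac74\kappa>0$.

(e) Let $Y$ take the value $A(u_j)/u_j$ with probability $u_j^2$, where $u_j$ denotes the $j$-th coordinate of $u$. Then $\|f\|^2=\operatorname{Var}Y$, and $0\le Y\le H:=A(t)/t$. Hence
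$$\|f\|^2\le\mathbb EY\,(H-\mathbb EY)\le H^2/4.$$
If $t^2\ge\frac12$, then $\mathbb EY\ge t^2H\ge H/2$, and the same bound gives $\|f\|\le tsH=sA(t)$.

For $t^2\le\frac12$, we have $A(t)\le0.222\,t^3$. So $\|f\|\le0.111\,t^2$, which implies all the remaining claims in this range.

For $t^2\ge\frac12$, note that $sA(t)=(x-\sin x)\cos x$ is log-concave in $x$, because $x-\sin x$ is the integral of the log-concave function $1-\cos x$. At $x=3\pi/8$, its value is below $0.0973$ and its logarithmic derivative lies in $(0,0.02)$. Its maximum is therefore below $0.0973\,e^{0.02\pi/8}<0.1$.

Finally, $A(t)/t^4$ is convex. Evaluating it at the endpoints shows that it is at most $0.3222$ on $[1/\sqrt2,\sqrt3/2]$, and at most $0.354$ on $[\sqrt3/2,0.93]$. We always have $t^3s\le0.3248$ and $t^3s^2\le0.186$, and on the second interval $t^3s^2\le0.163$. Multiplying these bounds gives $\|f\|\le0.115\,t$ and $s\|f\|\le0.06\,t$. ∎
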